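\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of Linear Convergence for\\ Decentralized Quadratically Approximated ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the minimization of a sum of strongly convex functions held by the nodes of a network. The decentralized quadratically approximated ADMM (DQM) of Mokhtari, Shi, Ling, and Ribeiro solves this problem at a linear rate, with an explicit coefficient that tends to the one known for exact decentralized ADMM. The existing proof runs through a chain of auxiliary lemmas. We give a short, self-contained proof. A change of variable turns DQM into the single equation of a damped oscillator, in which the quadratic approximation only perturbs the mass, and the theorem is read off from that equation. Two of its constants improve at no extra cost. We also show that a factor of the penalty parameter, present in the journal statement of the theorem but missing from the conference statement, is necessary.
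\end{abstract}

\section{Introduction}\label{sec:intro}

In decentralized optimization, $n\ge2$ agents sit at the nodes of a connected network and communicate along its edges. Agent $i$ knows a strongly convex function $f_i:\mathbb{R}^p\to\mathbb{R}$, and the common task is to compute
\begin{equation}\label{problem}
\tilde x^*=\operatorname*{argmin}_{\tilde x\in\mathbb{R}^p}\ \sum_{i=1}^n f_i(\tilde x).
\end{equation}
Estimation in sensor networks and learning from distributed data are typical instances; see \cite{Shi} and its references.

The decentralized alternating direction method of multipliers (DADMM) solves \eqref{problem} at a linear rate \cite{Shi}, but it calls for a convex minimization at every node and every step. Cheaper variants replace $f_i$ by a first-order model \cite{DLM} or, in the case of DQM, by a second-order model \cite{DQM,DQMj}. The main result on DQM, Theorem~1 of Mokhtari, Shi, Ling, and Ribeiro \cite{DQM}, gives an explicit factor by which each step shrinks a primal-dual energy. The only proof of this factor that we know is in their journal paper \cite{DQMj}. It rests on Lemmas 1--3, 5 and 6 and Proposition~2 of that paper and is spread over five appendices. Later analyses of related methods \cite{Zhang,Li} cover further algorithmic features and arrive at different constants.

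In this paper we derive the theorem from one equation. Regard the primal error as a velocity $v$, its increment as an acceleration $a$, and its running sum as a position $y$. A step of DQM then reads
\[
(U+\Delta)a+Gv+Ky=0,
\]
where $U$ and $K$ are scaled graph Laplacians, $G$ is an averaged Hessian, and $\Delta$ is the entire effect of the quadratic approximation. The energy in the theorem is kinetic plus potential energy. Multiplying the equation by $v$ bounds the energy lost in a step, and solving it for $Ky$ bounds the energy that remains. What is left is an inequality in two real variables.

The plan of comparing the energy lost with the energy remaining is due to Deng and Yin \cite{Deng} and Shi et al.\ \cite{Shi}, and it is also the plan of \cite{DQMj}. Running sums of iterates are used in \cite{EXTRA,MO,Zhang}. In particular, Makhdoumi and Ozdaglar \cite{MO} reduce an exact, node-based ADMM to one recursion, and they use cocoercivity of the gradient, which is also the source of our constant $mM$. Mechanical and electrical pictures of decentralized methods appear in \cite{Yu,Boyd}, and averaged Hessians are a standard device for Newton's method. Our contribution is to combine these ideas so that the full DQM coefficient follows from one short computation. No result of the cited papers is used in the proofs.

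We first fix the notation for DADMM (Section~\ref{sec:admm}) and rewrite DQM as an oscillator (Section~\ref{sec:dqm}). We then prove the theorem and its consequences (Section~\ref{sec:conv}). The coefficient we prove is that of \cite[eq.~(31)]{DQMj}. The formula printed in \cite{DQM} omits one factor of the penalty parameter $c$. For $c\le1$ the printed formula follows from the one proved here, and we close with an example showing that it can fail for $c>1$ (Section~\ref{sec:num}).

\section{DADMM: Edge formulation and optimal multiplier}\label{sec:admm}

Let $\mathcal E$ be the set of ordered pairs $(i,j)$ of adjacent nodes, so that each link appears in both directions. For $x=[x_1;\dots;x_n]\in\mathbb{R}^{np}$ put $f(x):=\sum_i f_i(x_i)$. The source and destination matrices act by $(A_sx)_{ij}=x_i$ and $(A_dx)_{ij}=x_j$ for $(i,j)\in\mathcal E$. With $A:=[A_s;A_d]$ and $B:=[-I;-I]$, problem \eqref{problem} amounts to minimizing $f(x)$ subject to $Ax+Bz=0$. For a penalty $c>0$ and a multiplier $\lambda=[\alpha;\beta]$, the augmented Lagrangian is
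\begin{equation}\label{lagrangian}
f(x)+\lambda^T(Ax+Bz)+\frac c2\|Ax+Bz\|^2 .
\end{equation}
A step of DADMM minimizes \eqref{lagrangian} over $x$, then over $z$, and then adds $c(Ax+Bz)$ to $\lambda$.

The oriented and unoriented incidence matrices are $E_o:=A_s-A_d$ and $E_u:=A_s+A_d$. The primal solution is $x^*=[\tilde x^*;\dots;\tilde x^*]$ and $z^*=E_ux^*/2$. The optimal multiplier $\alpha^*$ is the vector in the column space of $E_o$ for which
\begin{equation}\label{kkt}
\nabla f(x^*)+E_o^T\alpha^*=0 .
\end{equation}
There is exactly one such vector. Indeed, $\ker E_o$ consists of the vectors with equal blocks, so $\sum_i\nabla f_i(\tilde x^*)=0$ says that $\nabla f(x^*)\in(\ker E_o)^\perp$, and $E_o^T$ maps the column space of $E_o$ bijectively onto $(\ker E_o)^\perp$.

\section{DQM: A damped oscillator}\label{sec:dqm}

In the minimization over $x$, DQM replaces $f$ by its second-order Taylor polynomial at $x_k$. Write $H_k:=\nabla^2f(x_k)$, and let
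\[
g_k:=\nabla f(x_k)+H_k(x_{k+1}-x_k)
\]
be the gradient of that polynomial at $x_{k+1}$. The iterates are thus defined by
\begin{align}
g_k+A^T\big[\lambda_k+c(Ax_{k+1}+Bz_k)\big]&=0,\label{xstep}\\
B^T\big[\lambda_k+c(Ax_{k+1}+Bz_{k+1})\big]&=0,\label{zstep}\\
\lambda_k+c(Ax_{k+1}+Bz_{k+1})&=\lambda_{k+1}.\label{lstep}
\end{align}
The initialization is the one required in \cite{DQM}.

\begin{assumption}\label{as:init}
We have $\beta_0=-\alpha_0$ and $z_0=E_ux_0/2$, and $\alpha_0$ belongs to the column space of $E_o$.
\end{assumption}

By the last condition there is a vector $y_0$ with $\alpha_0-\alpha^*=(c/2)E_oy_0$. Define the velocities and positions
\[
v_k:=x_k-x^*,\qquad y_{k+1}:=y_k+v_{k+1},
\]
and the mass and stiffness matrices
\[
U:=\frac c2E_u^TE_u,\qquad K:=\frac c2E_o^TE_o .
\]

\begin{proposition}\label{prop}
Under Assumption~\ref{as:init}, for all $k\ge0$,
\begin{gather}
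z_k-z^*=\frac12E_uv_k,\qquad \alpha_k-\alpha^*=\frac c2E_oy_k,\label{coords}\\
U(v_{k+1}-v_k)+\big[g_k-\nabla f(x^*)\big]+Ky_{k+1}=0.\label{motion}
\end{gather}
\end{proposition}

\begin{proof}
Equations \eqref{zstep} and \eqref{lstep} give $B^T\lambda_{k+1}=0$, so $\beta_k=-\alpha_k$ for all $k$. The sum and the difference of the two block rows of \eqref{lstep} are therefore $z_{k+1}=E_ux_{k+1}/2$ and $\alpha_{k+1}-\alpha_k=(c/2)E_ox_{k+1}$. Since $E_ox^*=0$, this proves \eqref{coords}. By \eqref{lstep}, the bracket in \eqref{xstep} equals $\lambda_{k+1}-cB(z_{k+1}-z_k)$. Hence
\[
g_k+E_o^T\alpha_{k+1}+cE_u^T(z_{k+1}-z_k)=0 .
\]
Subtracting \eqref{kkt} and inserting \eqref{coords} gives \eqref{motion}.
\end{proof}

Proposition~\ref{prop} removes the edge variables from the rest of the argument. In \eqref{motion}, inertia, friction and a spring force add up to zero. The network supplies the mass and the spring, and the objective supplies the friction.

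\section{Convergence Analysis}\label{sec:conv}

We now show that the oscillator loses a definite fraction of its energy at each step. The hypotheses on the local functions are those of \cite{DQM}.

\begin{assumption}\label{as:convex}
Each $f_i$ is twice differentiable, and $mI\preceq\nabla^2f_i\preceq MI$ everywhere, where $0<m\le M<\infty$.
\end{assumption}

\begin{assumption}\label{as:lip}
Each Hessian $\nabla^2f_i$ is $L$-Lipschitz in the spectral norm.
\end{assumption}

Since $\nabla^2f$ is block diagonal with blocks $\nabla^2f_i(x_i)$, both assumptions hold for $f$ with the same constants.

Let $\gamma_u$ and $\Gamma_u$ be the least and greatest singular values of $E_u$, so that $\gamma_u\|x\|\le\|E_ux\|\le\Gamma_u\|x\|$, and let $\gamma_o$ be the least nonzero singular value of $E_o$. The energy, introduced in \cite{Shi} and written $\|u_k-u^*\|_C^2$ in \cite{DQM}, is
\[
V_k:=c\|z_k-z^*\|^2+\frac1c\|\alpha_k-\alpha^*\|^2 .
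\]
By \eqref{coords}, it is the sum of a kinetic and a potential term,
\begin{equation}\label{energy}
V_k=\tfrac12v_k^TUv_k+\tfrac12y_k^TKy_k .
\end{equation}

\begin{theorem}\label{thm}
Let Assumptions~\ref{as:init}--\ref{as:lip} hold, fix $k\ge0$, and set
\begin{equation}\label{zeta}
\zeta_k:=\min\Big\{\frac L2\|x_{k+1}-x_k\|,\ 2M\Big\}.
\end{equation}
Suppose that $cm\gamma_u^2>\zeta_k^2$. Take any $\mu,\mu'>1$ and any $\eta\in(\zeta_k/m,\,c\gamma_u^2/\zeta_k)$, the right endpoint being $\infty$ if $\zeta_k=0$. Then
\begin{equation}\label{claim}
V_{k+1}\le\frac{V_k}{1+\delta_k},
\end{equation}
where
\begin{align}
\delta_k&:=\min\Big\{\frac{c-\eta\zeta_k/\gamma_u^2}{S_k},\ \frac{m-\zeta_k/\eta}{R}\Big\}>0,\label{delta}\\
S_k&:=\frac{\mu\mu'}{(\mu-1)\gamma_o^2}\Big(c\Gamma_u^2+\frac{4\zeta_k^2}{c(\mu'-1)\gamma_u^2}\Big),\label{S}\\
R&:=\frac{c\Gamma_u^2}{4}+\frac{\mu M^2}{c\gamma_o^2}.\label{R}
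\end{align}
The statement remains true in the sharper form with $M-m$ in place of $2M$ in \eqref{zeta} and $mM$ in place of $M^2$ in \eqref{R}.
\end{theorem}

\begin{proof}
Write $y=y_{k+1}$, $v=v_{k+1}$, $a=x_{k+1}-x_k$ and $\zeta=\zeta_k$. Let $G$ and $\bar H$ be the averages of $\nabla^2f$ over the segments $[x^*,x_{k+1}]$ and $[x_k,x_{k+1}]$, and let $\Delta:=H_k-\bar H$. The fundamental theorem of calculus gives $\nabla f(x_k)-\nabla f(x^*)=Gv-\bar Ha$, so \eqref{motion} becomes
\begin{equation}\label{osc}
(U+\Delta)a+Gv+Ky=0 .
\end{equation}
The matrices $G$, $\bar H$ and $H_k$ lie between $mI$ and $MI$, so $\|\Delta\|\le M-m$. Also $\|\Delta\|\le\int_0^1Lt\|a\|\,dt=L\|a\|/2$. Thus $\|\Delta\|\le\zeta$ in either form of the theorem.

Put $r:=(v^TGv/m)^{1/2}$ and $s:=\|E_ua\|/2$. From $G\succeq mI$, $G^2\preceq MG$ and the singular value bounds for $E_u$ we get
\begin{equation}\label{sizes}
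\begin{aligned}
\|v\|&\le r,&\qquad \|Gv\|&\le\sqrt{mM}\,r,\\
\|Ua\|&\le c\Gamma_us,&\qquad \|\Delta a\|&\le2\zeta s/\gamma_u .
\end{aligned}
\end{equation}

\emph{Energy lost.} Expand \eqref{energy} at $v_k=v-a$ and $y_k=y-v$, and use \eqref{osc} to replace $-(Ua+Ky)$ by $Gv+\Delta a$:
\begin{align}
V_k-V_{k+1}&=\tfrac12a^TUa+\tfrac12v^TKv-v^T(Ua+Ky)\notag\\
&\ge cs^2+mr^2-2\zeta rs/\gamma_u\notag\\
&\ge(c-\eta\zeta/\gamma_u^2)s^2+(m-\zeta/\eta)r^2 .\label{lost}
\end{align}
The last step is $2rs/\gamma_u\le\eta s^2/\gamma_u^2+r^2/\eta$. Both coefficients in \eqref{lost} are positive by the choice of $\eta$.

\emph{Energy remaining.} The nonzero eigenvalues of $K$ are at least $c\gamma_o^2/2$, so $\frac12y^TKy\le\|Ky\|^2/(c\gamma_o^2)$. Solve \eqref{osc} for $Ky$ and apply \eqref{sizes}:
\begin{align}
V_{k+1}&\le\frac{c\Gamma_u^2}{4}r^2+\frac1{c\gamma_o^2}\Big(\sqrt{mM}\,r+c\Gamma_us+\frac{2\zeta s}{\gamma_u}\Big)^2\notag\\
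&\le S_ks^2+Rr^2 .\label{left}
\end{align}
The last step is the Cauchy--Schwarz inequality $(\sum_jt_j)^2\le\sum_jw_jt_j^2$ for the three weights
\[
w_1=\mu,\quad w_2=\frac{\mu\mu'}{\mu-1},\quad w_3=\frac{\mu\mu'}{(\mu-1)(\mu'-1)},
\]
whose reciprocals add up to $1$. It gives \eqref{left} with $mM$ in \eqref{R}, and hence also with $M^2$.

By \eqref{delta}, the right side of \eqref{lost} is at least $\delta_k$ times the right side of \eqref{left}. Therefore $V_k-V_{k+1}\ge\delta_kV_{k+1}$, which is \eqref{claim}.
\end{proof}

The proof accounts for the shape of the theorem. The hypothesis $cm\gamma_u^2>\zeta_k^2$ says exactly that the quadratic form $cs^2+mr^2-2\zeta_krs/\gamma_u$ is positive definite. The parameters $\eta$, $\mu$ and $\mu'$ serve only to remove cross terms from two scalar quadratic forms, and they may change from step to step. Applying the theorem at every step yields the two consequences drawn in \cite{DQM}.

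\begin{corollary}\label{cor}
Let Assumptions~\ref{as:init}--\ref{as:lip} hold and, in either form of Theorem~\ref{thm}, suppose that $cm\gamma_u^2>\sup_k\zeta_k^2$. Then there is $\delta>0$ such that, for all $k$,
\begin{equation}\label{rlinear}
\|x_k-x^*\|^2\le\frac{4V_k}{c\gamma_u^2}\le\frac{4V_0}{c\gamma_u^2}(1+\delta)^{-k}.
\end{equation}
Moreover, for every $\mu>1$ the other parameters can be chosen so that
\begin{equation}\label{limit}
\lim_{k\to\infty}\delta_k=\min\Big\{\frac{(\mu-1)\gamma_o^2}{\mu\Gamma_u^2},\ \frac mR\Big\}.
\end{equation}
\end{corollary}

\begin{proof}
Let $\bar\zeta:=\sup_k\zeta_k$. The value $\eta=\gamma_u\sqrt{c/m}$ lies in $(\bar\zeta/m,\,c\gamma_u^2/\bar\zeta)$, so it is admissible at every step. For fixed $\mu$ and $\mu'$, the expression \eqref{delta} is nonincreasing in $\zeta_k$, so it is at least its value $\delta>0$ at $\bar\zeta$. Together with $V_k\ge\frac12v_k^TUv_k\ge c\gamma_u^2\|v_k\|^2/4$, this gives \eqref{rlinear}. In particular $\zeta_k\to0$. Now use $\mu'=1+\zeta_k+1/(k+1)$ at step $k$. Then $\mu'\to1$ and $\zeta_k^2/(\mu'-1)\le\zeta_k\to0$, and \eqref{limit} follows.
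\end{proof}

With $R$ as in \eqref{R}, the limit \eqref{limit} is the coefficient obtained for DADMM in \cite[Theorem~1]{Shi}. In the sharper form, the hypothesis of Corollary~\ref{cor} holds whenever $c>(M-m)^2/(m\gamma_u^2)$. This relaxes the condition $c>4M^2/(m\gamma_u^2)$ of \cite{DQMj}.

\section{Numerical analysis}\label{sec:num}

This section checks the coefficient on an instance that can be computed by hand. It plays no part in the proof above. Formula \eqref{delta} coincides with \cite[eq.~(31)]{DQMj}, whereas the formula printed in \cite[Theorem~1]{DQM} has $\Gamma_u^2$ instead of $c\Gamma_u^2$ in \eqref{S}. This is evidently a misprint, since the limit stated in \cite{DQM} is \eqref{limit}. For $c\le1$ the omission cannot increase $\delta_k$, so Theorem~\ref{thm} implies the printed statement. For larger $c$ the printed statement can be false, as we now show.

Let the network be the triangular prism, that is, two triangles joined by a perfect matching. Its adjacency matrix $W$ has eigenvalues $3,1,0,0,-2,-2$. For $p=1$ we have $U=c(3I+W)$ and $K=c(3I-W)$, so $\gamma_u^2=2$, $\Gamma_u^2=12$ and $\gamma_o^2=4$. Take $c=20$ and $f_i(t)=30t^2$ for every $i$. Then $m=M=60$, $L=0$ and $\zeta_k=0$, and $x^*$, $z^*$ and $\alpha^*$ all vanish.

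Let $\xi$ equal $1$ on one triangle and $-1$ on the other. Then $W\xi=\xi$, so $U\xi=4c\xi$ and $K\xi=2c\xi$. Start from $x_0=\xi$, $z_0=E_u\xi/2$ and $\alpha_0=-\beta_0=cE_o\xi$, for which Assumption~\ref{as:init} holds and $y_0=2\xi$. Equation \eqref{motion} reads
\[
(U+60I+K)v_1=U\xi-2K\xi=0 .
\]
Hence $v_1=0$ and $y_1=2\xi$, and \eqref{energy} gives $V_0=36c$ and $V_1=24c$. Thus \eqref{claim} holds at $k=0$ only if $\delta_0\le1/2$.

For $\mu=6/5$ and $\mu'=2$ we find $R=114$ and $S_0=36c$. Formula \eqref{delta} gives $\delta_0=\min\{1/36,\,10/19\}=1/36$, which is consistent with this bound. Without the factor $c$ it would give $\min\{5/9,\,10/19\}=10/19>1/2$. The factor is therefore necessary.

\begin{thebibliography}{99}

\bibitem{Shi}
W.~Shi, Q.~Ling, K.~Yuan, G.~Wu, and W.~Yin, ``On the linear convergence of the ADMM in decentralized consensus optimization,'' \emph{IEEE Trans. Signal Process.}, vol.~62, no.~7, pp.~1750--1761, 2014.

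\bibitem{DLM}
Q.~Ling, W.~Shi, G.~Wu, and A.~Ribeiro, ``DLM: Decentralized linearized alternating direction method of multipliers,'' \emph{IEEE Trans. Signal Process.}, vol.~63, no.~15, pp.~4051--4064, 2015.

\bibitem{DQM}
A.~Mokhtari, W.~Shi, Q.~Ling, and A.~Ribeiro, ``Decentralized quadratically approximated alternating direction method of multipliers,'' arXiv:1510.07356, 2015.

\bibitem{DQMj}
A.~Mokhtari, W.~Shi, Q.~Ling, and A.~Ribeiro, ``DQM: Decentralized quadratically approximated alternating direction method of multipliers,'' \emph{IEEE Trans. Signal Process.}, vol.~64, no.~19, pp.~5158--5173, 2016. Numbering refers to arXiv:1508.02073.

\bibitem{Zhang}
Z.~Zhang, S.~Yang, and W.~Xu, ``Decentralized ADMM with compressed and event-triggered communication,'' arXiv:2301.09981, 2023.

\bibitem{Li}
Y.~Li, P.~G. Voulgaris, D.~M. Stipanovi\'c, and N.~M. Freris, ``Communication efficient curvature aided primal-dual algorithms for decentralized optimization,'' arXiv:2204.06380, 2022.

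\bibitem{Deng}
W.~Deng and W.~Yin, ``On the global and linear convergence of the generalized alternating direction method of multipliers,'' \emph{J. Sci. Comput.}, vol.~66, no.~3, pp.~889--916, 2016.

\bibitem{EXTRA}
W.~Shi, Q.~Ling, G.~Wu, and W.~Yin, ``EXTRA: An exact first-order algorithm for decentralized consensus optimization,'' \emph{SIAM J. Optim.}, vol.~25, no.~2, pp.~944--966, 2015.

\bibitem{MO}
A.~Makhdoumi and A.~Ozdaglar, ``Convergence rate of distributed ADMM over networks,'' arXiv:1601.00194, 2016.

\bibitem{Yu}
Y.~Yu, B.~A\c{c}{\i}kme\c{s}e, and M.~Mesbahi, ``Mass-spring-damper networks for distributed optimization in non-Euclidean spaces,'' arXiv:1808.01999, 2018.

\bibitem{Boyd}
S.~P. Boyd, T.~Parshakova, E.~K. Ryu, and J.~J. Suh, ``Optimization algorithm design via electric circuits,'' in \emph{Advances in Neural Information Processing Systems}, vol.~37, 2024.

\end{thebibliography}
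\end{document}
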